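\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof of a Maximum Principle for the Sweeping Process]{A short proof of the Arroud--Colombo Maximum Principle for the controlled Sweeping Process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Maximum Principle of Arroud and Colombo for the free endpoint Mayer problem governed by a
sweeping process in $\R^n$. The assumptions are theirs: a compact, smooth, uniformly prox-regular set with Lipschitz motion,
$C^1$ data, a compact convex control set, and an outward or inward pointing condition along the minimizer.
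No approximating problem is used. We compare the variations of the optimal trajectory with the solutions of a linear ODE,
obtain the measure multiplier from one separation of convex sets, and write down the adjoint vector explicitly.
The same argument needs no pointing condition if, near the moving boundary, the signed distance has Lipschitz spatial gradient
and continuous spatial Hessian, jointly in time and space.
\end{abstract}
\maketitle

\section{Introduction}\label{intro}
In Moreau's sweeping process a point is confined to a moving closed set $C(t)\subset\R^n$, and is pushed along the inner normal
whenever this is needed to keep it inside. With a controlled drift, the model reads
\begin{equation}\label{CP}
\dot x(t)\in -N_{C(t)}(x(t))+f(x(t),u(t)),\quad u(t)\in U\quad\text{a.e. on }[0,T],\qquad x(0)=x_0\in C(0).
\end{equation}
Since the normal cone is discontinuous at the boundary, the classical Maximum Principle does not apply to the minimization
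of a final cost $h(x(T))$ subject to \eqref{CP}.

Arroud and Colombo \cite[Theorem 3.2]{AC} obtained necessary conditions for this problem, with an adjoint vector of bounded
variation. They assume that $C(t)$, $f$ and $h$ are smooth, that $U$ is convex, and that an outward or inward pointing condition
holds on the set $I_\partial$ of times at which the optimal trajectory $x_\ast$ touches $\partial C(t)$. The purpose of this paper is to prove
their theorem, under their assumptions, by a short direct argument. It turns out that each pointing condition, as formulated in \cite{AC},
holds exactly when $I_\partial$ has measure zero. Our method does not depend on this restriction: it also covers an arbitrary
contact set, and hence trajectories which slide along the boundary, provided the moving set satisfies the regularity condition \eqref{R} below.

The idea is to linearize the dynamics while keeping the intensity of the normal reaction frozen. The solution $z$ of the resulting
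linear ODE is in general not the derivative of the trajectory with respect to the control. However, the error is at most a fixed multiple of the
largest normal component of $z$ on $I_\partial$. Optimality therefore gives
\[
\langle\nabla h(x_\ast(T)),z(T)\rangle+\kappa\max_{t\in I_\partial}|\langle\nu_\ast(t),z(t)\rangle|\ge0,
\]
where $\nu_\ast$ is the unit external normal along $x_\ast$ and $\kappa$ does not depend on the variation. The left hand side is convex in $z$,
so the Hahn--Banach theorem allows us to replace the maximum by an integral against a measure. Fubini's theorem then yields the Maximum Principle.

Earlier proofs mostly proceed by approximation. Brokate and Krej\v{c}\'{\i} \cite{BK}, followed by \cite{AC,AC2}, use regularizations of
Moreau--Yosida type. De Pinho, Ferreira and Smirnov \cite{PFS1} introduced a smooth exponential penalty, which needs no pointing condition
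and gives the simplest previous proof known to us. It was extended to moving sets described by jointly $C^2$ inequalities in \cite{PFS2}, and to $C^{1,1}$
inequalities in \cite{CZ}. Thus the possibility of dropping the pointing condition for sufficiently regular motions is not new.
Hermosilla and Palladino \cite{HP} use an exact penalization based on controllability, and discrete approximations are developed in,
e.g., \cite{CMN}. A recent account, which also discusses reformulations as state constrained problems, is given in \cite{BBR}.
Several of these works allow corners or endpoint constraints, and give further conditions on the multipliers; we do not address such results.

In the regularization approach one proves that approximate trajectories and approximate minimizers converge, derives necessary conditions for the
latter, bounds the approximate adjoint vectors in $L^\infty$ and in $BV$, and passes to the limit in each term. Here all these steps are replaced by
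one estimate on the original trajectories. The only fact about sweeping processes that we quote is the well-posedness of the Cauchy problem, with
its usual velocity bound.

Some ingredients are borrowed from other contexts. Lemma \ref{key} adapts the argument for the Lipschitz continuity of Skorokhod's reflection
map on a half line \cite{Sk}, together with the device of Lions and Sznitman \cite{LS} of bounding the reaction through a smooth field close
to the normal. Measure multipliers were obtained by separation by Dubovitskii and Milyutin \cite{DM}, and linear distance estimates
are a known route to nondegenerate conditions under state constraints \cite{RV}. Regularization is also avoided by Brokate and Christof \cite{BC1},
who treat the scalar stop operator through its directional derivative; see \cite{BC2,MR} for such derivatives on polyhedra.
We never need to know whether the derivative exists.

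Sections \ref{prelim} and \ref{stat} fix the notation and state the theorem. The proof occupies Sections \ref{contact} to \ref{adjoint},
and Section \ref{Ex} illustrates the result.

\section{Preliminaries}\label{prelim}
Vectors are columns, $D_xf$ and $D_uf$ are Jacobian matrices, and $\|\cdot\|_\infty$ is the (essential) supremum norm.
A maximum over the empty set is taken to be $0$.

Let $C\subset\R^n$ be closed. We write $d_C$ for the distance from $C$ and $d_S:=d_C-d_{\R^n\setminus C}$ for the signed distance.
A set with $C^3$ boundary is understood to lie locally on one side of it, so that, as in \cite{AC}, it has a unit external normal $\nu(x)$ at each
$x\in\partial C$. Near $\partial C$ the function $d_S$ is then of class $C^2$, with $|\nabla d_S|=1$, and $\nabla d_S=\nu$ on $\partial C$.
The normal cone $N_C(x)$ equals $[0,\infty)\,\nu(x)$ on the boundary, $\{0\}$ in the interior, and $\emptyset$ outside $C$.

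Such a set is \textit{$\rho$-prox-regular}, $\rho>0$, if
\begin{equation}\label{prox}
\langle\nu(x),y-x\rangle\le\frac{|y-x|^2}{2\rho}\qquad\text{for all }x\in\partial C,\ y\in C.
\end{equation}
This says that $C$ misses the open ball with center $x+\rho\nu(x)$ and radius $\rho$. Comparing $d_S$ with the signed distance from the
complement of that ball, and using $\rho-a\ge(\rho^2-a^2)/(2\rho)$, we get
\begin{equation}\label{ball}
d_S(y)\ge\rho-|y-x-\rho\nu(x)|\ge\langle\nu(x),y-x\rangle-\frac{|y-x|^2}{2\rho}\qquad\text{for all }x\in\partial C,\ y\in\R^n.
\end{equation}
For a moving set $C(t)$ we write $\nu(t,x)$ and $d_S(t,x)$, and we put
\[
\Sigma:=\{(t,x):t\in[0,T],\ x\in\partial C(t)\}.
\]
The following well-posedness result is standard, see \cite{ET}.
\begin{prop}\label{wp}
Let the nonempty closed sets $C(t)$, $t\in[0,T]$, be $\rho$-prox-regular and $\gamma$-Lipschitz in $t$ for the Hausdorff distance.
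Let $F(t,x)$ be measurable in $t$ and Lipschitz in $x$, uniformly in $t$, with $|F|\le\beta$. Then the problem
$\dot x\in-N_{C(t)}(x)+F(t,x)$, $x(0)=x_0\in C(0)$, has exactly one absolutely continuous solution, and
$|\dot x(t)-F(t,x(t))|\le\beta+\gamma$ a.e.
\end{prop}

\section{Standing assumptions and statement of the main result}\label{stat}
We work under the hypotheses of \cite{AC}.
\begin{itemize}
\item[$(H_1)$:] The sets $C(t)\subset\R^n$, $t\in[0,T]$, are nonempty, compact and $\rho$-prox-regular, with $C^3$ boundary,
and $C(\cdot)$ is $\gamma$-Lipschitz.
\item[$(H_2)$:] The control set $U\subset\R^m$ is convex and compact.
\item[$(H_3)$:] The map $f:\R^n\times U\to\R^n$ is $C^1$ and $k$-Lipschitz, $|f|\le\beta$, and the sets $f(x,U)$ are convex.
\item[$(H_4)$:] The cost $h:\R^n\to\R$ is $C^1$.
\end{itemize}
An \textit{admissible control} is a measurable map $u:[0,T]\to U$. \textit{Problem $(P)$} consists in minimizing $h(x(T))$ over all admissible
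controls, $x$ being the corresponding solution of \eqref{CP}.

Given a minimizer $(x_\ast,u_\ast)$, let $I_\partial:=\{t\in[0,T]:x_\ast(t)\in\partial C(t)\}$. For $t\in I_\partial$ and $u\in U$ set
\[
q(t,u):=\frac{\partial d_S}{\partial t}(t,x_\ast(t))+\langle\nabla_xd_S(t,x_\ast(t)),f(x_\ast(t),u)\rangle .
\]
The outward and the inward pointing condition of \cite{AC} require, respectively, that for some $\sigma>0$
\begin{align}
q(t,u)&\ge\gamma+\beta+\sigma&&\text{for a.e. }t\in I_\partial\text{ and all }u\in U,\label{m1}\tag{$M_1$}\\
q(t,u)&\le-\sigma&&\text{for a.e. }t\in I_\partial\text{ and all }u\in U.\label{m2}\tag{$M_2$}
\end{align}
We allow a third alternative, which concerns the moving set alone:
\begin{equation}\label{R}\tag{$R$}
\text{in a neighborhood of $\Sigma$ in $[0,T]\times\R^n$, $\nabla_xd_S$ is Lipschitz and $\nabla_x^2d_S$ is continuous.}
\end{equation}
\begin{rem}
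Under $(H_1)$, condition \eqref{R} holds for a constant set and for its Lipschitz translations. It also holds if $C(t)=\{x:\psi(t,x)\le0\}$,
where $\psi$ is $C^2$ in $(t,x)$ and $\nabla_x\psi\ne0$ on $\{\psi=0\}$. Indeed, $(t,y,r)\mapsto(t,y+r\nu(t,y))$ is then a $C^1$ diffeomorphism
of $\Sigma\times(-r_0,r_0)$ onto a neighborhood of $\Sigma$ for small $r_0$, and $\nabla_xd_S(t,y+r\nu(t,y))=\nu(t,y)$.
\end{rem}
Following \cite{AC}, the symbols $\nabla_xd_{C(t)}(x_\ast(t))$ and $\nabla_x^2d_{C(t)}(x_\ast(t))$ stand for the gradient and the Hessian of
$d_S(t,\cdot)$ at $x_\ast(t)$ if $t\in I_\partial$, and for $0$ otherwise.

\begin{thm}\label{main}
Let $(H_1)$--$(H_4)$ hold and let $(x_\ast,u_\ast)$ be a global minimizer for $(P)$. Suppose that at least one of \eqref{m1}, \eqref{m2}, \eqref{R}
is satisfied. Then there are $p\in BV([0,T];\R^n)$, a finite signed Radon measure $\mu$ on $[0,T]$, and measurable functions
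$\xi:[0,T]\to[0,\infty)$ and $\eta:[0,T]\to[0,\beta+\gamma]$ such that:

\smallskip
\noindent$\bullet$ (adjoint equation)\quad for every continuous $\varphi:[0,T]\to\R^n$,
\begin{equation}\label{adj}
\begin{split}
-\int_{[0,T]}\langle\varphi(t),dp(t)\rangle&=-\int_{[0,T]}\langle\varphi(t),\nabla_xd_{C(t)}(x_\ast(t))\rangle\,\xi(t)\,d\mu(t)\\
&\qquad-\int_0^T\langle\varphi(t),\nabla_x^2d_{C(t)}(x_\ast(t))\,p(t)\rangle\,\eta(t)\,dt\\
&\qquad+\int_0^T\langle\varphi(t),D_xf(x_\ast(t),u_\ast(t))^\top p(t)\rangle\,dt;
\end{split}
\end{equation}

\noindent$\bullet$ (transversality condition)\quad $-p(T)=\nabla h(x_\ast(T))$;

\smallskip
\noindent$\bullet$ (maximality condition)\quad for a.e. $t\in[0,T]$,
\begin{equation}\label{PMP}
\langle p(t),D_uf(x_\ast(t),u_\ast(t))\,u_\ast(t)\rangle=\max_{u\in U}\,\langle p(t),D_uf(x_\ast(t),u_\ast(t))\,u\rangle .
\end{equation}
One can take $\xi\equiv1$, $\eta=|\dot x_\ast-f(x_\ast,u_\ast)|$ a.e., and $\mu$ concentrated on $I_\partial$.
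\end{thm}
The cases \eqref{m1} and \eqref{m2} give \cite[Theorem 3.2]{AC}, where the matrices $(D_xf)^\top$ and $D_uf$ are written $\nabla_xf$ and $\nabla_uf$.
In these two cases we use no regularity in time beyond $(H_1)$. The assumptions of Theorem \ref{main} are in force in Sections \ref{contact} to \ref{adjoint}.

\section{The normal field and the contact set}\label{contact}
\begin{lem}\label{cont}
The set $\Sigma$ is compact and $\nu$ is continuous on $\Sigma$.
\end{lem}
\begin{proof}
By $(H_1)$, $\Sigma$ is bounded. Let $(t_j,x_j)\in\Sigma$ converge to $(t,x)$, so that $x\in C(t)$, and let $\zeta$ be a cluster point of $\nu(t_j,x_j)$.
Each $y\in C(t)$ is a limit of points of $C(t_j)$, so \eqref{prox} gives $\langle\zeta,y-x\rangle\le|y-x|^2/(2\rho)$. Thus the ball with
center $x+\rho\zeta$ and radius $\rho$ touches $C(t)$ from outside at $x$. Hence $x\in\partial C(t)$ and, the boundary being smooth, $\zeta=\nu(t,x)$.
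\end{proof}
We extend $\nu$ once and for all to a continuous field on $[0,T]\times\R^n$ with $|\nu|\le1$. If \eqref{R} holds, we take the Lipschitz
field $\chi\nabla_xd_S$, where the smooth cutoff $0\le\chi\le1$ equals $1$ near $\Sigma$ and has compact support in the neighborhood given by \eqref{R}.
Otherwise we use Tietze's theorem and project onto the unit ball.

By Proposition \ref{wp}, every solution of \eqref{CP} is $(2\beta+\gamma)$-Lipschitz and satisfies, a.e.,
\begin{equation}\label{react}
\dot x=f(x,u)-\eta\,\nu(t,x),\qquad0\le\eta\le\beta+\gamma,\qquad\eta(t)=0\ \text{ if }x(t)\notin\partial C(t),
\end{equation}
where $\eta:=|\dot x-f(x,u)|$ is the intensity of the reaction. We denote by $\eta_\ast$ the intensity along $x_\ast$, and set $\nu_\ast(t):=\nu(t,x_\ast(t))$.
The pointing conditions enter the proof only through the next lemma.

\begin{lem}\label{null}
Each of \eqref{m1} and \eqref{m2} holds if and only if $I_\partial$ has measure zero. In that case $\eta_\ast=0$ a.e.
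\end{lem}
\begin{proof}
If $I_\partial$ is negligible, both conditions are void, and $\eta_\ast=0$ a.e. by \eqref{react}. For the converse it suffices to show that
\[
0\le q(t,u_\ast(t))\le\gamma+\beta
\]
for a.e. $t\in I_\partial$ at which $\tau:=\frac{\partial d_S}{\partial t}(t,x_\ast(t))$ exists. The upper bound holds because
$d_S(s,x_\ast(t))\le\gamma|s-t|$, with equality at $s=t$, so that $\tau\le\gamma$. For the lower bound, discarding a null set, we may assume that \eqref{react}
holds for $x_\ast$ at $t$ and that there are times $s\in I_\partial$, $s>t$, tending to $t$. For these, \eqref{ball} gives
\[
d_S(s,x_\ast(t))\ge-\langle\nu_\ast(s),x_\ast(s)-x_\ast(t)\rangle-O\big((s-t)^2\big).
\]
Dividing by $s-t$ and letting $s\downarrow t$ we find $\tau\ge-\langle\nu_\ast(t),\dot x_\ast(t)\rangle$, that is, $q(t,u_\ast(t))\ge\eta_\ast(t)\ge0$.
\end{proof}

\section{An estimate on the variations}\label{variations}
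For an admissible control $u$, put
\begin{align*}
A(t)&:=D_xf(x_\ast(t),u_\ast(t))-\eta_\ast(t)\nabla_x^2d_{C(t)}(x_\ast(t)),\\
b_u(t)&:=D_uf(x_\ast(t),u_\ast(t))\,(u(t)-u_\ast(t)).
\end{align*}
The matrix $A$ is essentially bounded, since either \eqref{R} holds or $\eta_\ast=0$ a.e. Let $z_u$ solve
\begin{equation}\label{lin}
\dot z=Az+b_u,\qquad z(0)=0.
\end{equation}
This is the linearization of \eqref{react} with $\eta$ frozen at $\eta_\ast$. We now bound the error caused by freezing.

\begin{prop}\label{var}
There is a constant $K$ with the following property. If $u$ is admissible and $x_\eps$, $0<\eps\le1$, is the solution of \eqref{CP} for the
control $u_\eps:=u_\ast+\eps(u-u_\ast)$, then
\[
\limsup_{\eps\downarrow0}\Big\|\frac{x_\eps-x_\ast}{\eps}-z_u\Big\|_\infty\le K\delta_u,
\qquad\text{where}\quad\delta_u:=\max_{t\in I_\partial}|\langle\nu_\ast(t),z_u(t)\rangle|.
\]
\end{prop}
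The proof rests on an elementary lemma, in which $w$ will be the error and $\ell$ the accumulated variation of the reaction.

\begin{lem}\label{key}
Let $L,\delta\ge0$. Let $w:[0,T]\to\R^n$ and $\ell:[0,T]\to\R$ be Lipschitz and vanish at $0$, and let $v:[0,T]\to\R^n$ be continuous with $|v|\le1$.
Assume that
\begin{itemize}
\item[(a)] $|\dot w+\dot\ell\,v|\le L|w|+\delta$ a.e.;
\item[(b)] $|v|=1$ and $\operatorname{sign}(\dot\ell)\,\langle v,w\rangle\ge-\delta$ a.e. on the set where $\dot\ell\neq0$;
\item[(c)] there is an $L$-Lipschitz map $\tilde v:[0,T]\to\R^n$ such that either $\tilde v=v$, or $\|\tilde v-v\|_\infty\le1/4$ and $\ell$ is nondecreasing.
\end{itemize}
Then $\|w\|_\infty\le(5+6T)e^{6LT}\delta$.
\end{lem}
\begin{proof}
Set $r(t):=\delta T+L\int_0^t(|w|+|\ell|)\,ds$. Integrating the derivative of $w+\ell\tilde v$, we get
\[
w(t)+\ell(t)v(t)=\int_0^t\big(\dot w+\dot\ell\,v+\ell\,\dot{\tilde v}\big)\,ds+\int_0^t\dot\ell\,(\tilde v-v)\,ds+\ell(t)\big(v(t)-\tilde v(t)\big).
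\]
By (a) and (c), the first term on the right has norm at most $r(t)$, and each of the other two has norm at most $|\ell(t)|/4$. Hence
\begin{equation}\label{wl}
|w+\ell v|\le r+|\ell|/2\qquad\text{on }[0,T].
\end{equation}
At a.e. time where $\ell\dot\ell>0$, (b) and \eqref{wl} give
\[
|\ell|-\delta\le\operatorname{sign}(\ell)\,\langle v,w+\ell v\rangle\le r+|\ell|/2,
\]
that is, $|\ell|\le2(\delta+r)$. Since $r$ is nondecreasing, the Lipschitz function $|\ell|-2(\delta+r)$ therefore has nonpositive derivative
a.e. on the set where it is positive. It is nonpositive at $0$, so $|\ell|\le2(\delta+r)$ on all of $[0,T]$. Using \eqref{wl} again,
\[
|w(t)|+|\ell(t)|\le r(t)+\tfrac52|\ell(t)|\le5\delta+6r(t)=(5+6T)\delta+6L\int_0^t(|w|+|\ell|)\,ds,
\]
and Gronwall's lemma applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{var}]
The control $u_\eps$ is admissible by $(H_2)$. Let $\eta_\eps$ be the intensity of the reaction along $x_\eps$, let $I_\eps:=\{t:x_\eps(t)\in\partial C(t)\}$, and set
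\[
z_\eps:=\frac{x_\eps-x_\ast}{\eps},\qquad\nu_\eps(t):=\nu(t,x_\eps(t)),\qquad\ell_\eps(t):=\frac1\eps\int_0^t(\eta_\eps-\eta_\ast)\,ds .
\]
Both trajectories lie in $C(t)$, so \eqref{prox} gives
\begin{equation}\label{signs}
\langle\nu_\eps,z_\eps\rangle\ge-\frac{\eps|z_\eps|^2}{2\rho}\quad\text{on }I_\eps,\qquad\quad
\langle\nu_\ast,z_\eps\rangle\le\frac{\eps|z_\eps|^2}{2\rho}\quad\text{on }I_\partial .
\end{equation}
Together with \eqref{react}, this yields
\[
\langle z_\eps,\dot z_\eps\rangle\le k|z_\eps|\big(|z_\eps|+\operatorname{diam}U\big)+\frac{\beta+\gamma}{\rho}|z_\eps|^2\quad\text{a.e.}
\]
By Gronwall's lemma, $\|z_\eps\|_\infty$ is bounded independently of $\eps$. In particular $x_\eps\to x_\ast$ and $\nu_\eps\to\nu_\ast$ uniformly.

Fix $\delta>\delta_u$. We check that, for small $\eps$, Lemma \ref{key} applies to $w=z_\eps-z_u$, $\ell=\ell_\eps$ and $v=\nu_\eps$, with a constant $L$
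independent of $u$, $\delta$ and $\eps$. Below, $o(1)$ denotes quantities that tend to $0$ with $\eps$, uniformly in $t$ outside a null set.

\smallskip
(a) By \eqref{react} and a first order expansion,
\[
\dot z_\eps+\dot\ell_\eps\nu_\eps=\frac{f(x_\eps,u_\eps)-f(x_\ast,u_\ast)}{\eps}-\eta_\ast\frac{\nu_\eps-\nu_\ast}{\eps}=Az_\eps+b_u+o(1).
\]
Indeed, the term containing $\eta_\ast$ matters only if \eqref{R} holds and $t\in I_\partial$. In that case $\nu=\nabla_xd_S$, with uniformly continuous
$\nabla_x^2d_S$, on a compact neighborhood of $\Sigma$. Subtracting \eqref{lin}, we obtain (a) for any $L\ge\|A\|_\infty$.

\smallskip
(b) Since $\Sigma$ is closed, every cluster point, as $\eps\downarrow0$, of times $t_\eps\in I_\eps$ belongs to $I_\partial$.
By the continuity of $\nu$ and $z_u$,
\begin{equation}\label{near}
|\langle\nu_\eps,z_u\rangle|\le\delta_u+o(1)\qquad\text{on }I_\eps\cup I_\partial .
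\end{equation}
If $\dot\ell_\eps(t)>0$, then $\eta_\eps(t)>0$, so $t\in I_\eps$ and $|\nu_\eps(t)|=1$. By \eqref{signs} and \eqref{near},
$\langle\nu_\eps,w\rangle\ge-\delta_u-o(1)$ at such times. If $\dot\ell_\eps(t)<0$, then $\eta_\ast(t)>0$, so $t\in I_\partial$. Outside a null set this happens
only under \eqref{R}, and then $|\nu_\eps(t)|=|\nabla_xd_S(t,x_\eps(t))|=1$ for small $\eps$. By \eqref{signs} and \eqref{near}, at such times
\[
\langle\nu_\eps,w\rangle=\langle\nu_\ast,z_\eps\rangle+\langle\nu_\eps-\nu_\ast,z_\eps\rangle-\langle\nu_\eps,z_u\rangle\le\delta_u+o(1).
\]

(c) If \eqref{R} holds, take $\tilde v=\nu_\eps$, whose Lipschitz constant is at most $(1+2\beta+\gamma)\operatorname{Lip}(\nu)$.
Otherwise $\eta_\ast=0$ a.e., so $\ell_\eps$ is nondecreasing, and we take for $\tilde v$ a fixed polynomial map with $\|\tilde v-\nu_\ast\|_\infty\le1/8$.

\smallskip
The lemma gives $\|z_\eps-z_u\|_\infty\le K\delta$ for small $\eps$, with $K:=(5+6T)e^{6LT}$. It remains to let $\eps\downarrow0$ and then $\delta\downarrow\delta_u$.
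\end{proof}

\section{The measure and the adjoint vector}\label{adjoint}
We now prove Theorem \ref{main}. Set $g:=\nabla h(x_\ast(T))$ and $\kappa:=K|g|$.

\subsection{Separation}
By optimality, $h(x_\eps(T))-h(x_\ast(T))\ge0$. Dividing by $\eps$ and using Proposition \ref{var}, we obtain
\[
\langle g,z_u(T)\rangle+\kappa\max_{t\in I_\partial}|\langle\nu_\ast(t),z_u(t)\rangle|\ge0\qquad\text{for every admissible }u.
\]
In other words, the following subsets of the Banach space $\R\times\mathcal C^0(I_\partial)$ are disjoint:
\[
\mathcal S:=\big\{\big(\langle g,z_u(T)\rangle,\langle\nu_\ast,z_u\rangle|_{I_\partial}\big):u\text{ admissible}\big\},\qquad
\mathcal O:=\{(a,\phi):a+\kappa\|\phi\|_\infty<0\}.
\]
The set $\mathcal S$ is convex, because $U$ is convex and $u\mapsto z_u$ is affine, and it contains $0$. The set $\mathcal O$ is open and convex, with $0$ in its closure.
By the Hahn--Banach theorem, some continuous linear functional $\Lambda$ is negative on $\mathcal O$ and nonnegative on $\mathcal S$.
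As $(-1,0)\in\mathcal O$, we can normalize it so that $\Lambda(1,0)=1$. The Riesz representation theorem then provides a finite signed Radon measure $\mu$,
concentrated on $I_\partial$ (and equal to $0$ if $I_\partial=\emptyset$), such that
\begin{equation}\label{lagr}
\langle g,z_u(T)\rangle+\int_{[0,T]}\langle\nu_\ast,z_u\rangle\,d\mu\ge0\qquad\text{for every admissible }u.
\end{equation}
Since $z_u(0)=0$, we may assume that $\mu(\{0\})=0$.

\subsection{The adjoint vector}
Let $\Phi$ be the fundamental matrix of \eqref{lin}, so that $\dot\Phi=A\Phi$ and $\Phi(0)=\mathrm{Id}$. Define
\[
p(t):=-\big(\Phi(t)^{-1}\big)^\top\Big(\Phi(T)^\top g+\int_{(t,T]}\Phi(s)^\top\nu_\ast(s)\,d\mu(s)\Big).
\]
Then $p(T)=-g$, which is the transversality condition. Being the product of a Lipschitz matrix and a right continuous $BV$ function, $p$ has bounded variation and
\[
dp=-A^\top p\,dt+\nu_\ast\,d\mu .
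\]
This is \eqref{adj} with $\xi\equiv1$ and $\eta=\eta_\ast$, because the Hessian is symmetric and $\nu_\ast(t)=\nabla_xd_{C(t)}(x_\ast(t))$ on $I_\partial$.

Finally, insert $z_u(s)=\Phi(s)\int_0^s\Phi(t)^{-1}b_u(t)\,dt$ into \eqref{lagr}. By Fubini's theorem its left hand side equals $-\int_0^T\langle p,b_u\rangle\,dt$, so that
\[
\int_0^T\big\langle p(t),D_uf(x_\ast(t),u_\ast(t))\,(u(t)-u_\ast(t))\big\rangle\,dt\le0\qquad\text{for every admissible }u.
\]
Choose $u$ equal to a constant $\bar u\in U$ on an arbitrary measurable set, and to $u_\ast$ elsewhere. It follows that
$\langle p,D_uf(x_\ast,u_\ast)(\bar u-u_\ast)\rangle\le0$ a.e. Letting $\bar u$ range over a countable dense subset of $U$ gives \eqref{PMP},
and Theorem \ref{main} is proved.\qed

\section{Examples}\label{Ex}
\subsection{A single contact}
The measure cannot be omitted, even when $I_\partial$ is negligible. Take $n=m=1$, $T=2$, $C(t)=[-3,\,2|t-1|]$, $U=[-1,1]$, $f(x,u)=u$, $h(x)=-x$ and $x_0=0$.
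No trajectory reaches $-3$, so $\dot x\le1$ a.e. Since $x(1)\le0$, this gives $x(2)\le1$. Hence the control equal to $0$ on $[0,1)$ and to $1$ on $[1,2]$ is optimal,
with $x_\ast(t)=\max\{t-1,0\}$ and $I_\partial=\{1\}$. By \eqref{adj}, $p$ is constant on $(0,1)$ and on $(1,2]$. Transversality gives $p=1$ on the second interval,
and \eqref{PMP} forces $p=0$ on the first. Thus $\xi\mu$ has a unit atom at $t=1$.

\subsection{A sliding arc}
In \cite[Section 8]{AC}, $C$ is the upper half plane, $T=1$, $f(x,u)=u$, $U=[-1,1]\times[-1,-1/2]$, $h(x)=x^1+x^2$ and $x_0=(0,y_0)$. Let $0\le y_0<1$.
Replacing $C$ by a smooth compact convex set which agrees with it in the ball $\{|x|\le3\}$ changes no trajectory.
The control $u_\ast\equiv(-1,-1)$ is optimal and $I_\partial=[y_0,1]$. By Lemma \ref{null}, neither \eqref{m1} nor \eqref{m2} holds as stated.
However, \eqref{R} holds, so Theorem \ref{main} applies. Its conclusions are satisfied by $p=(-1,0)$ on $[0,1)$ and $p(1)=(-1,-1)$, with $\xi\equiv1$ and
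$\mu$ the unit mass at $t=1$.

\section{Conclusions}
Under $(H_1)$--$(H_4)$ and any one of \eqref{m1}, \eqref{m2}, \eqref{R}, the necessary conditions of \cite[Theorem 3.2]{AC} follow from Proposition \ref{var}
and one separation argument. The convexity of $f(x,U)$ was never used, and optimality was needed only along the segments $u_\ast+\eps(u-u_\ast)$ for small $\eps$.
The proof does rely on the endpoint being free and on the uniqueness of the external normal, and we make no claim for endpoint constraints or for sets with corners.

\end{document}
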